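# Learning From a Teacher of Limited Experience

Claude

*Autonomous unpublished manuscript*

## Abstract

Frazier, Goldman, Mishra and Pitt studied teachers who label examples "+", "−" or "?", and who never answer "?" when the label can be deduced. They measure such a teacher by the number of concepts among which it hesitates. We ask whether it can be learned in time polynomial in the number m of labeled examples *that it has itself seen*.

We answer this question for a teacher who knows only that the concept is a convex set in ℝ^d. Its negative region is a union of up to m overlapping cones, each of which may have exponentially many facets. We show that it is nevertheless learnable with membership queries, in time polynomial in m, d and the bit length, under every distribution that puts no weight on the boundaries of its regions. Given positive examples that span the positive region, the learner can even recover the teacher's essential examples exactly, after at most m counterexamples. If one-way functions exist, these conditions cannot simply be dropped: polytopes given by their vertices are not learnable under arbitrary distributions, even with queries at arbitrary rational points.

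*"Experience is the name every one gives to their mistakes."* – Oscar Wilde

## 1 Introduction

An engineer knows that the safe settings of a machine form a convex set, and has tested m settings. Asked about a new one, she can sometimes prove it safe, because it is an average of safe settings. She can sometimes prove it unsafe, because otherwise a failed test would have succeeded. In all other cases she says that she does not know. Her apprentice never sees the test records. How long does he need to learn what she knows?

The engineer is a *consistently ignorant teacher* in the sense of Frazier, Goldman, Mishra and Pitt [FGMP96]. They represent such a teacher as the *agreement* of a set of concepts, and allow the learner time polynomial in the size of that set. They also point out that a version space defines an agreement. But a version space determined by a few examples may need exponentially many concepts to represent it, and then the apprentice is allowed exponential time. We ask instead for time polynomial in the teacher's *experience* m. To our knowledge this question has not been considered.

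Section 2 reviews tools and related work, and Section 3 defines the model. Section 4.1 treats boxes and halfspaces, where known methods suffice. The main work concerns arbitrary convex sets. In Section 4.2 we show how to trace any negative label back to an example that caused it, using information about the positive region. This gives exact reconstruction. In Section 4.3 we learn the negative region without ever finding a positive point. Together these give a learner whose error, under any distribution, is at most ε plus the weight of the boundary. In Section 5 we show that the boundary term cannot be removed, for convex sets or for halfspaces, if one-way functions exist.

## 2 Background and Related Work

**Learning models:** For a set F of concepts, Agree_F labels x "+" if every member of F contains x, "−" if none does, and "?" otherwise. Such a function is a *blurry concept*. The learner must reproduce all three labels. A *PAC-memb* learner has random examples and membership queries, and may output any efficiently computable hypothesis. An *exact-memb* learner has equivalence and membership queries [Ang88]. Running times may depend polynomially on the length of the examples received.

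**Polyhedral tools:** Fix a dimension n and a bound Δ. A nonzero integer vector a is *short* if its entries are at most Δ in absolute value, and then a^⊥ is a *short hyperplane*. A *short cone* is defined by inequalities a·y ≤ 0 with a short. The *lineality space* of a cone is the largest subspace it contains, and the cone is *pointed* if this space is {0}. Below, "efficiently" means in time polynomial in n, log Δ and the input length.

The first two facts are standard consequences of the equivalence of membership, separation and optimization [GLS88, Chapter 6].

**Fact 1.** *Let a short cone C be given by a membership oracle, its span, and a relative interior point. The following can be done efficiently.*

*(a) If C is full-dimensional and y ∉ C, find a short a with a·y > 0 and a ≤ 0 on C.*

*(b) Given a vector a and a subspace W with C∩W pointed, find an extreme ray g of C∩W with a·g > 0, if there is one. By repetition, find extreme rays forming a basis of span(C∩W).*

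*(c) If C is full-dimensional, find facets whose hyperplanes intersect in the lineality space of C, and a relative interior point of each.*

**Fact 2.** *Let g\* be an unknown rational vector with a known bound on its length. Suppose every guess v ≠ g\* is answered by a short vector a with a·v < a·g\*. Then the ellipsoid method guesses g\* in time polynomial in n, log Δ and that bound.*

**Fact 3** [FT87]. *Any rational vector x can efficiently be replaced by an integer vector of length polynomial in n and log Δ, without changing the sign of a·x for any short a.*

A number η is *small* if η = 2^(−q), where q is a sufficiently large polynomial in n, log Δ and the lengths of the vectors involved. A small step does not change the sign of a nonzero a·x with a short. A vector of a subspace W is *generic in W* if every short hyperplane through it contains W. *Generic* alone means generic in ℝ^n. If x ∈ W and w₁,…,w_r is a basis of W, then x + ηw₁ + … + η^r w_r avoids the kernels of all forms of polynomially bounded length that are nonzero on W. This is what we mean by *perturbing* x in W.

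**Related work on version spaces:** Version spaces are due to Mitchell [Mit82]. Hirsh, Mishra and Pitt [HMP04] represent them by the examples themselves. Classifiers that answer only when a label is certain appear in reliable learning [RS88], selective classification [EW10], and learning with one-sided error [HMVZ26]. That work builds such a classifier from known data, whereas we must imitate one whose data are hidden. Hanneke [Han24] relates the VC dimension of the "?" regions of version spaces to the star number, with no bound on m.

**Related work on learning convex sets:** Learning an arbitrary convex set under the Gaussian distribution takes 2^Ω(√d) examples or queries [KOS08]. Query algorithms for polytopes [KP98, GK00] run in time polynomial in the number of *facets*. Finding the vertices of a single polytope by repeated optimization is a familiar idea [DEY86, GLS88], and we use it for the positive region. It does not apply to a union of overlapping cones, since a query does not reveal which cone produced the answer.

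Long and Warmuth [LW94] showed that predicting polytopes given by their vertices, from random examples alone, is as hard as predicting arbitrary polynomial-time concepts. The hardness results of Angluin and Kharitonov [AK95] allow queries, but over discrete domains. Section 5 allows queries throughout ℚ^d.

## 3 The Model of a Teacher of Limited Experience

**Definition 1.** *Let M be a labeled sample consistent with some concept of a class 𝒞, and let V(M) be the set of all such concepts. The teacher who has seen M is f_M = Agree_{V(M)}. The* experience *of a blurry concept f is the least size of a sample M with f_M = f.*

If M′ ⊆ M, then f_{M′} can differ from f_M only by answering "?".

Experience is incomparable with the size measure of [FGMP96]. For halfspaces, the 2d positive examples ±e_i give a positive region with 2^d facets, so any equivalent agreement needs 2^d halfspaces. For monomials on d variables, the agreement of v₁ and False has experience 2^(d−1), because without positive examples no unseen point is forced to be negative.

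Except in Observation 2, M consists of at most m points of ℤ^d with coordinates at most 2^b in absolute value. The learner knows m and b, and its examples and queries are rational. The empty set and ℝ^d count as halfspaces.

Put n = d+1 and identify x ∈ ℝ^d with the positive multiples of (x,1). Thus a *point* is a vector of ℝ^n with positive last coordinate. Write p_i and q_j for the positive and negative examples in M, with last coordinate 1. Define

K = cone{p_i},  S_j = ℝ₊q_j − K,  N = ⋃_j S_j.

We call S_j the *shadow* of q_j, and say that j is *active* at x if x ∈ S_j.

Set Δ = n!·2^(bn). By Cramer's rule, every cone generated by some of the vectors ±p_i, ±q_j is short. Fix a set A_j of short vectors with S_j = {y : a·y ≤ 0 for all a ∈ A_j}. We will use three observations repeatedly:

- Every a ∈ A_j is nonnegative on K.
- If g ∈ K and x+g ∈ S_j, then x ∈ S_j.
- If a point equals μq_j − g with g ∈ K, then μ > 0.

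**Lemma 1.** *For convex sets, f_M labels a point x "+" iff x ∈ K, and "−" iff x ∈ N. For halfspaces, the cone K^± = cone{p_i, −q_j} is pointed, and f_M labels x "+" iff x ∈ K^±, and "−" iff −x ∈ K^±.*

**Proof:** The convex hull P of the positive examples is the least consistent convex set, which gives the first claim. No consistent convex set contains x iff the hull of P∪{x} contains some q_j. This means q_j = λx+g with λ ≥ 0 and g ∈ K. Here λ > 0 because q_j ∉ K, so the condition is x ∈ S_j.

The consistent halfspaces {x : w·x ≥ 0} are those with all w·p_i ≥ 0 and all w·q_j < 0. This set of vectors w is nonempty, hence dense in the dual cone of K^±. By Farkas' lemma, x is positive iff x ∈ K^±, and x is negative only if −x ∈ K^±. Conversely, a representation of −x in K^± must use some −q_j, which forces w·x < 0. Finally, suppose a nonnegative combination of the generators vanishes. Applying w shows that it uses no q_j, and the last coordinate then shows that it is trivial. □

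The positive and negative regions are therefore closed. The *boundary* of f_M is the union of their boundaries in ℝ^d. It has volume zero.

## 4 Positive Results

### 4.1 Boxes and Halfspaces

The algorithm of [FGMP96] for agreements of boxes has a factor 2^d in its running time. When size is measured by experience, Angluin's method for monotone DNF [Ang88] avoids it.

**Observation 2.** *For boxes in {1,…,R}^d, given one positive point, f_M is exact-memb learnable in time polynomial in m, d and log R.*

**Proof:** The positive region is a box Π, which we find by binary search. A point x is negative iff it is in the shadow of some q_j, which now means that the smallest box containing Π and x contains q_j. Given a negative counterexample, move its coordinates toward Π one at a time. Stop each when it enters the range of Π or when another step would change the label. The result z is in the shadow of some q_j. It equals q_j in every coordinate where either is out of range, since otherwise another step would have been possible. So z and q_j have the same shadow, and it contains the counterexample. Add it to the hypothesis. This happens at most m times. □

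**Observation 3.** *For halfspaces, given an interior point of the positive or negative region, f_M is exact-memb learnable in polynomial time with at most m counterexamples.*

**Proof:** The given point, suitably signed, is an interior point c of K^±. A vector y is in K^± iff y+ηc is, for small η. The latter has nonzero last coordinate, so one query decides this. Keep a hypothesis f_{M′} with M′ ⊆ M. A counterexample gives a vector of K^± outside the corresponding cone for M′. Separate it from that cone by linear programming, and apply Fact 1(b). The resulting extreme ray is a new example of M. □

### 4.2 Reconstructing the Experience of a Convex Teacher

A *spanning set* is a set of positive points whose affine hull contains the positive region. An interior positive point yields one, by small steps along the axes.

**Theorem 4.** *For convex sets, given a spanning set, f_M is exact-memb learnable in time polynomial in m, d and b. The learner receives at most m counterexamples, and outputs M′ ⊆ M with f_{M′} = f_M.*

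The spanning set lets us apply Fact 1 to K. The difficulty is to find the q_j. For boxes we moved along the coordinate axes. Here the useful directions lead to vertices of the positive region that may not have been found yet. Procedure Descend (Figure 1) measures the slope of the boundary of N, and deduces which face of K holds those vertices.

**Lemma 5.** *Given a spanning set and a point x ∈ N, Descend efficiently finds an example q_j with x ∈ S_j.*

> **Descend(x)**
>
> 1. Scale x to an integer vector. Let W = ℝ^n and Γ = 2n³Δ⁴+1.
> 2. Let G = K∩W. If G = {0}, return the point x.
> 3. Find extreme rays g₁,…,g_r of G, with last coordinate 1, that form a basis of its span. Let v = g₁+…+g_r, and replace W by span(x,g₁,…,g_r).
> 4. Let x₀ = x and x_i = Γx_{i−1} − g_i for i = 1,…,r.
> 5. Compute t(x_i) = max{t ≥ 0 : x_i+tv ∈ N} for i = 0,…,r.
> 6. Let ℓ be the linear form on W with ℓ(x_i) = t(x_i) for all i.
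> 7. Replace x by x_r + t(x_r)v, with its denominator cleared, and W by ker ℓ. Go to Step 2.

*Figure 1: Tracing a negative label back to its cause.*

**Proof:** We maintain the following invariant at Step 2: G is a face of K, x is a point of N∩W, and q_j ∈ W for every j active at x. It holds initially. We also show that the active set never grows and that dim G decreases.

If j is active, then x = μq_j − g with μ > 0 and g ∈ K∩W = G. So if G = {0}, the point returned is q_j. Otherwise q_j remains in W after Step 3, and K∩W is unchanged. Since G is a face, the g_i are examples of M.

Consider Step 5. For a short a with a·v > 0, put ℓ_a(y) = −(a·y)/(a·v). Since v is a positive point, it lies in no shadow, so each A_j contains such an a. Moving in the direction v never enters a new shadow. Hence, for a point y ∈ N, the values t ≥ 0 with y+tv ∈ N form an interval [0,t(y)], where

t(y) = max_{j active at y} min_{a ∈ A_j, a·v>0} ℓ_a(y).  (1)

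For integer y this number has denominator at most n²Δ². Binary search and continued fractions find it exactly.

Let c be either a short vector or a vector (a·v)a′ − (a′·v)a with a and a′ short. Then c is integral and |c·g_i| < Γ. So once c·x_i is nonzero, its sign is the same for all later i. This has two consequences.

First, each x_i is a point with the same active set as x. Indeed, subtracting g_i preserves membership in a shadow, and a violated inequality stays violated.

Second, any inequality ℓ_a ≤ ℓ_{a′} that holds at x_r holds at every x_i. By (1), it follows that

if ℓ_a(x_r) = t(x_r), then ℓ_a(x_i) = t(x_i) for all i.  (2)

The x_i span W. So the form ℓ of Step 6 exists, and it equals ℓ_a on W for *every* a as in (2). In particular, ℓ ≤ 0 on G and ℓ(v) = −1. Thus G∩ker ℓ is a proper face of G, and the new point z = x_r+t(x_r)v lies in N∩ker ℓ.

Let j be active at z. Then j is active at x_r and attains the maximum in (1). So some a ∈ A_j is as in (2), and a·z = 0. Write z = μq_j − g with μ > 0 and g ∈ K. Since a·q_j ≤ 0 ≤ a·g, we get a·q_j = 0. Hence q_j ∈ ker ℓ, and the invariant is restored.

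There are at most n rounds, and each adds O(n log Γ) bits to the entries of x. □

**Proof of Theorem 4:** Begin with M′ = ∅. Let K′ be the cone of the positive examples in M′. The hypothesis f_{M′} can be evaluated by linear programming. Let x be a counterexample, so that f_{M′}(x) = "?".

If x is positive, find a with a·x > 0 and a ≤ 0 on K′. Fact 1(b) gives a new p_i.

If x is negative, Descend gives q_j with x = μq_j − g and g ∈ K. If q_j is new, add it to M′. Otherwise x ∉ ℝ₊q_j − K′, so we can find a with a·x < 0, a·q_j ≥ 0 and a ≤ 0 on K′. Then a·g > 0, and Fact 1(b) again gives a new p_i.

Each counterexample therefore adds an example of M to M′. □

### 4.3 Learning Without a Positive Example

The box algorithm of [FGMP96] assumes that positive examples have noticeable probability. For a convex teacher, the positive region may be far too small to find even though its shadows carry most of the weight. We now remove the need to find it.

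**Theorem 6.** *For convex sets and for halfspaces, there is a PAC-memb algorithm with the following guarantee for every distribution D. In time polynomial in m, d, b, 1/ε and 1/δ, it outputs h such that, with probability at least 1−δ,*

*D{x : h(x) ≠ f_M(x) and x is not on the boundary of f_M} ≤ ε.*

We cover N by cones that may be too large, and shrink a cone when a counterexample exposes it. Shrinking requires a direction toward the unknown positive region. We search for one with the ellipsoid method, and show that each guess either works or produces a cut. This way of using the ellipsoid method is known as round-or-cut [CFLP00].

We first describe shadows locally. For a point y ∈ S_j, let L = L_j(y) be the span of the smallest face of S_j containing y. Equivalently, L is the intersection of the hyperplanes a^⊥, a ∈ A_j, that contain y. The face contains q_j, because y = μq_j − g with μ > 0. So the face is

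S_j∩L = ℝ₊q_j − (K∩L).

Near y, the shadow coincides with its tangent cone S_j+L = L−K, whose lineality space is L.

**Definition 2.** *A point x ∈ N is* W-regular *if L_j(x) = W for every j active at x. A* probe *consists of a W-regular point x and an interior point u of the cone T = W−K.*

The cone T of a probe contains every shadow active at x. Near x, the set N coincides with T. So w ∈ T iff x+ηw ∈ N for small η, and Fact 1 applies to T. In particular, we can compute W.

We will search along lines that cross hyperplanes one at a time. An *exit* is a crossing such that the line is in N just before it and outside N just after it. Given a non-crossing point in N and a later one outside N, bisection through non-crossing points isolates an exit. Crossings are rational of polynomial length, so the exit is found exactly and efficiently.

**Lemma 7.** *Given generic points y ∈ N and y′ ∉ N, we can efficiently find a short a, nonnegative on K, with a·y < 0 < a·y′.*

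**Proof:** Distinct short hyperplanes a^⊥ and a′^⊥ cross the segment at the same point only if (a·y)(a′·y′) = (a′·y)(a·y′). This is a nontrivial linear condition on y. So after perturbing y, which changes no signs, we can find an exit z that lies on just one short hyperplane. Near z, the set N is a halfspace a·w ≤ 0 with y on its inner side. This inequality belongs to some shadow, so a is nonnegative on K. Queries near z give a membership oracle for the halfspace, and Fact 1(a) finds a. □

**Lemma 8.** *Suppose we are given a probe (x,u) with cone T = W−K, a point ω ∈ T∖N, and other probes whose cones T₁,…,T_s do not contain x. In polynomial time we can find a probe whose subspace is a hyperplane of W and whose point lies in none of T₁,…,T_s.*

**Proof:** Since N is closed, a small step along u and a perturbation make ω generic and interior to T.

Put G = K∩W. If G = {0}, then W = ℝq_j for an active j, and every point of T is in S_j. This contradicts ω ∉ N. So we may let g\* be the average of some positive examples that form a basis of span G. This unknown point has polynomial length and lies in the relative interior of G.

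*A test for regularity.* By Fact 1(c), find facet inequalities a_k·y ≤ 0 of T whose hyperplanes intersect in W. For each k, choose a generic o_k with a_k·o_k > 0, at small distance from a relative interior point of that facet. Then o_k ∉ T. But o_k ∈ T+ℝ₊p_i whenever a_k·p_i > 0, since subtracting a small multiple of p_i brings o_k back to the facet. We claim:

(∗) A point y ∈ N that is generic in W is W-regular iff y+ηo_k ∉ N for all k.

If y is W-regular, then N coincides with T near y, so the condition holds. Conversely, genericity gives L_j(y) ⊇ W for each active j. Suppose some L = L_j(y) is larger than W. It is spanned by y and K∩L, so it contains some p_i ∉ W. Then a_k·p_i ≠ 0 for some k, and a_k·p_i > 0 because −p_i ∈ T. Hence o_k ∈ T+ℝ₊p_i ⊆ L−K, and y+ηo_k ∈ S_j. This proves (∗).

*Answering a guess.* Run the algorithm of Fact 2 to search for g\*. For each guess v we either find the required probe or return a *cut*, that is, a short a with a·v < a·g\*. There is no cut for v = g\*, so we find the probe in polynomial time.

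If v ∉ W, or its last coordinate is not 1, a violated equation gives a cut. Otherwise consider the ray x+tv, t ≥ 0. Call W∩a^⊥ a *wall* if a is short and nonzero on W. Perturb x in W so that it is generic in W and the ray crosses distinct walls at distinct points. This is possible as in Lemma 7. The point x remains W-regular and outside T₁,…,T_s.

Query a point of the ray beyond all crossings. If it is in N, call it y. Otherwise find an exit z, and let y be a point just before z. In both cases y ∈ N is generic in W. Apply the first of the following cases that holds.

*Case 1: y is not W-regular.* By (∗), there is a k with y+ηo_k ∈ N, while x+ηo_k ∉ N. Both points are generic. Lemma 7 gives a short a, nonnegative on K, with a·(y−x) < 0. So a·v < 0 ≤ a·g\*, and a is a cut.

*Case 2: y is beyond all crossings.* Let j be active at y. The face ℝ₊q_j − G contains the whole ray after y, and hence contains v. So both y and v have the form μq_j − g with μ > 0 and g ∈ G.

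Since ω ∈ T, the generic point y+ηω is in N. Apply Lemma 7 to this point and ω. We obtain a short a, nonnegative on K, with a·y < 0. There are no later crossings, so a·v ≤ 0. If a·g\* > 0, then a is a cut. Otherwise a vanishes on G. Then a·y < 0 gives a·q_j < 0, so a·v < 0 = a·g\*, and again a is a cut.

*Case 3: z lies in some T_i.* Fact 1(a) gives a short a with a·x > 0 and a ≤ 0 on T_i. Thus a·v < 0. Since −K ⊆ T_i, we have a·g\* ≥ 0, so a is a cut.

*Case 4: none of the above.* Let W′ be the wall through z. We show that z is W′-regular. Let j be active at y. Then L_j(y) = W, the ray leaves S_j at z, and W′ is the only wall through z. So j is active at z and L_j(z) = W′.

In particular q_j ∈ W′. Since q_j and G span W, some example p ∈ G lies outside W′. The point z−ηp is in S_j∩W, so it is on the same side of W′ as y. It therefore has the same sign as y for every short form. Any shadow containing z contains z−ηp, and so contains y. Hence no further index is active at z, and z is W′-regular.

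Finally, y+ηu is interior to S_j ⊆ W′−K. So (z, y+ηu) is the required probe. □

**Proof of Theorem 6:** We describe a learner for convex sets that processes counterexamples and may discard those on the boundary.

The learner keeps a list of probes (x_i,u_i), with cones T_i = W_i−K, such that no x_i lies in an earlier cone. Each T_i contains all shadows active at x_i. So the active sets of the probes are nonempty and disjoint, and there are at most m probes. Fact 3 keeps their lengths polynomial.

The cone T_i∩W_i^⊥ is pointed. It has at most m extreme rays, each the projection of some −p with p a positive example. Let T̂_i be the cone generated by W_i and those rays found so far. The hypothesis is "−" on ⋃T̂_i and "?" elsewhere. A counterexample x is handled by the first applicable rule.

1. If x ∈ T̂_i, then x ∉ N. Replace probe i using Lemma 8, avoiding the earlier cones, and forget its rays. Since T_i only shrinks, the later probes still avoid it.
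2. If x is negative and in some T_i, separate it from T̂_i and find a new ray by Fact 1(b).
3. If x is negative, perturb it to a generic point, which still lies in no T_i. If this point is negative, append it as a probe with W = ℝ^n. Otherwise x is on the boundary, and is discarded.
4. If x is positive, query small steps in both directions along each axis. If all are positive, switch permanently to the algorithm of Theorem 4. Otherwise x is on the boundary, and is discarded.

Each probe is replaced at most d times. So the number of counterexamples not discarded is at most some Q = O(m²d).

For halfspaces, the learner answers "?" everywhere until the test in Rule 4, applied to either label, finds an interior point. It then uses Observation 3.

As usual [Ang88], test each hypothesis on (1/ε)·ln((Q+1)/δ) fresh examples, and output it if every counterexample among them is discarded. With probability at least 1−δ, its non-discarded counterexamples have weight at most ε. They include all its errors off the boundary. □

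**Corollary 9.** *For convex sets and for halfspaces, f_M is PAC-memb learnable in polynomial time under every distribution on [−2^b,2^b]^d with density at most 2^b.*

**Proof:** The target and all hypotheses are constant on the open cells of the arrangement of short hyperplanes. There are at most (2Δ+1)^n such hyperplanes. So rounding a random example to sufficiently many bits, polynomially many, keeps it in its open cell except with exponentially small probability. Apply Theorem 6 to the rounded examples. □

## 5 Negative Results

We now show that the boundary cannot be included in Theorem 6. It also follows that the spanning set in Theorem 4 cannot be replaced by a plentiful supply of positive examples. The teacher will have seen only positive examples. For both convex sets and halfspaces, it then answers "+" on their convex hull and "?" elsewhere.

**Theorem 10.** *If one-way functions exist, then convex hulls of m integer points are not PAC-memb learnable in time polynomial in m, d and b, with any polynomial-time hypotheses. This holds even if queries may be arbitrary rational points and positive examples have probability at least 1/2. The same is therefore true of f_M, for convex sets and for halfspaces.*

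Circuits have well-known linear relaxations (see [Yan91, Hru20]), but queries at fractional points might reveal the circuit. We enlarge the relaxation until its shape depends only on the function computed. Masking fractional inputs serves a similar purpose for neural networks in [CGKM22].

**Lemma 11.** *Let F : {0,1}^k → {0,1} have a circuit of σ binary NAND gates, with constants allowed. Put γ = 2^(−σ−2) and*

*Q_F = {x ∈ [0,1]^k : ‖x−v‖₁ ≥ γ for every v with F(v) = 1}.*

*There are integer matrices A and E, of size polynomial in k and σ and with dimensions depending only on k and σ, such that*

*Q_F = {Aλ : λ ≥ 0, Σλ_i = 1, Eλ = 0}.*

**Proof:** Give each input and gate a variable in [0,1]. For a gate y with inputs α and β, require

y ≥ 1−α,  y ≥ 1−β,  y ≤ 2−α−β.

Require the output to be 0. Let R₀ be the projection of this system onto the inputs. It contains every corner v with F(v) = 0.

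Compare a solution with the true computation on a corner v. The inequalities show that the deviation at a gate is at most the sum of the deviations at its inputs. So the deviation at the output is at most 2^σ‖x−v‖₁. If F(v) = 1, that deviation is 1. Hence R₀ ⊆ Q_F.

For i = 1,…,k let R_i = {x ∈ [0,1]^k : γ ≤ x_i ≤ 1−γ}, which is also contained in Q_F. Now Q_F is a cube with some corners cut off, and the cuts are disjoint. Its vertices are the uncut corners, which lie in R₀, and the points on edges at distance γ from a cut corner, each of which lies in some R_i. Therefore

Q_F = conv(R₀ ∪ R₁ ∪ … ∪ R_k).

Following Balas [Bal85], give each of these k+1 systems its own variables, and multiply its constant terms by a weight w_i ≥ 0, with Σw_i = 1. The sum of the k+1 input vectors then ranges exactly over Q_F.

Add slack variables to obtain equations. All variables are nonnegative and bounded, so one more variable makes their sum a fixed integer. Divide the variables by that integer to obtain λ. Finally, use Σλ_i = 1 to make the other equations homogeneous, and clear denominators. □

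**Proof of Theorem 10:** One-way functions give a pseudorandom family of functions F : {0,1}^k → {0,1} with circuits of a fixed polynomial size [GGM86, HILL99]. Take A and E from Lemma 11, with columns A_i and E_i. Choose a vector ρ with independent uniform entries from {1,…,2^k}. The teacher's examples are the points

(A_i, E_i, ρ·E_i).

Their hull contains (x,0,0) iff x ∈ Q_F. It contains (x,y,t) only if t = ρ·y.

Let D produce (x,0,0), where x is the center of the cube with probability 1/2 and a uniform corner otherwise. The center is positive, and a corner v is positive iff F(v) = 0.

Given an oracle for F, we simulate this teacher without knowing A, E or ρ. To label (x,0,0), check that x is in the cube, and evaluate F at the corner within distance γ of x, if there is one. To any query (x,y,t) with (y,t) ≠ 0, answer "?".

Fix F and all coins other than ρ. The simulated queries are then fixed. An answer can be wrong only if y ≠ 0 and t = ρ·y, which has probability at most 2^(−k). So the simulated and real runs coincide except with negligible probability.

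Run a supposed learner with ε = δ = 1/20, and use its hypothesis to predict F at a fresh random corner. Stop either computation if it exceeds its time bound. If F is pseudorandom, the prediction is correct with probability more than 4/5 for large k. If F is truly random, it is correct with probability at most 1/2+o(1). This distinguishes the two cases, a contradiction. □

## 6 Conclusions

We have measured a consistently ignorant teacher by what it has seen. Table 1 summarizes when a convex teacher, or a halfspace teacher, can be learned in time polynomial in that measure. The exact algorithms return the teacher's own examples, so a classifier that answers only when it is certain can give away the data it relies on.

| Class | Exact, with a hint | No weight on the boundary | Arbitrary distribution |
|---|---|---|---|
| halfspaces | yes, from an interior point (Observation 3) | yes (Theorem 6) | no (Theorem 10) |
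| convex sets | yes, from a spanning set (Theorem 4) | yes (Theorem 6) | no (Theorem 10) |

*Table 1: Learnability with membership queries in time polynomial in the teacher's experience. The negative entries assume one-way functions.*

Several questions remain.

- Does Theorem 10 survive if the teacher's examples are drawn from the learner's distribution?
- Can the hypothesis in Theorem 6 always be a convex teacher of polynomial experience?
- Does Theorem 6 extend to balls or quadratic threshold functions? There the queries reach only a curved surface in the space containing the teacher's cone.
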